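\documentclass[11pt, letterpaper]{amsart}
\usepackage{amsmath, amssymb, enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\tv}{\tilde v}
\newcommand{\tu}{\tilde u}

\title[Asymptotic equilibrium for general distributions]{Asymptotic Glosten Milgrom equilibrium for general distributions and its rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Glosten Milgrom model with order size $\delta$, noise demand of unit variance, and Markov pricing rules. The asset value may have any nondegenerate distribution with a finite moment of some order above one. For each $\delta\le1$ we construct a rational pricing rule and an inconspicuous strategy which earns at least $1-\delta$ times the insider's optimal expected profit. Hence an asymptotic equilibrium exists without any perturbation of the distribution. The strategies converge to the Kyle-Back strategy. The insider's loss is $\kappa\delta+o(\delta)$, where $\kappa$ is explicit and vanishes only for two-point distributions. This constant is the smallest possible among inconspicuous strategies and, when the distribution has no atoms, among all strategies which never top up a noise order.
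\end{abstract}

\maketitle

\section{Introduction}

The models of Kyle \cite{Kyle} and of Glosten and Milgrom \cite{GM} give two accounts of how private information enters prices. In the continuous time Kyle model the noise demand is Brownian, and an equilibrium is known for general distributions of the asset value $\tv$, cf. \cite{Back} and \cite{BCEL}. Back and Baruch \cite{BB} placed a strategic insider in the Glosten Milgrom model, where orders of size $\delta$ arrive one at a time and pay a bid-ask spread. For this model, \c{C}etin and Xing \cite{CX} constructed an equilibrium when $\tv$ has a suitable two-point distribution.

The closest work to ours is that of Li and Xing \cite{LX}. They showed that the usual construction fails when $\tv$ takes three or more values, and they introduced \emph{asymptotic equilibria}, in which prices are rational and the insider's loss relative to her optimal profit vanishes as $\delta\downarrow0$. Their main result \cite[Theorem 2.12]{LX} gives such an equilibrium when $\tv$ takes finitely many values. For each $\delta$ the distribution of $\tv$ is first replaced by one which fits the lattice $\delta\Z$, and no rate is proved. Since their definition allows this replacement, bare existence extends to other distributions by a diagonal argument. That argument says nothing about a market with a given distribution and a given order size.

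This paper treats such a market. We assume only that $\tv$ is not constant and has a finite moment of some order above one, and we do not modify its distribution. Theorem \ref{thm: main} gives a rational pricing rule and an inconspicuous strategy such that
\[
 \text{expected profit}\ \ge\ (1-\delta)\times\text{optimal expected profit}.
\]
The factor does not depend on the distribution. The same theorem shows that the loss is $\kappa\delta+o(\delta)$ for an explicit constant $\kappa$. For a standard normal value, $\kappa=(\sqrt2-1)/\sqrt\pi$. The strategies converge to the Kyle-Back strategy, cf. Theorem \ref{thm: conv}.

Theorem \ref{thm: lower} is a converse, valid for all Markov pricing rules. No inconspicuous strategy achieves a constant below $\kappa$. When $\tv$ has no atoms, neither does any strategy which avoids trading simultaneously with, and in the same direction as, a noise trader. With no restriction on the strategy we obtain a smaller constant. It is still positive for some finitely supported distributions, so the order $\delta$ cannot be improved in general, even in the setting of \cite{LX}.

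Several ingredients come from earlier work. The bridge which adds orders and cancels noise orders is due to \cite{CX} and was extended in \cite{LX}. A randomized monotone coupling of the value with the terminal demand is used for the Kyle model in \cite{BCEL}, where the insider's profit is identified as a maximal covariance. Maximal covariance also governs the limit of the market games of De Meyer \cite{DM}. Our contribution is to compute how far the optimal value and the realized profit fall below this covariance. We do so one event $\{\tv>x\}$ at a time, which replaces the local time analysis of \cite{LX}.

Section \ref{sec: main} states the results. The optimal value is computed in Section \ref{sec: value} and the profit of the bridge in Section \ref{sec: bridge}. Section \ref{sec: conv} takes the limit $\delta\downarrow0$, and Section \ref{sec: lower} proves the lower bound. Estimates on the noise distribution are collected in the Appendix.

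\section{Main results}\label{sec: main}

\subsection{The model}
We use the model of \cite{LX}. Trading takes place on $[0,1]$ with order size $\delta\in(0,1]$. The noise demand is $Z=Z^B-Z^S$, where $Z^B/\delta$ and $Z^S/\delta$ are independent Poisson processes with intensity
\[
 \beta=(2\delta^2)^{-1},
\]
so that $\E[Z_t^2]=t$. The asset value $\tv$ is independent of $Z$, and the insider knows it at time $0$. Her demand is $X=X^B-X^S$. The market maker observes $Y=X+Z$, whose augmented filtration is $\F^Y$. We add a superscript $\delta$ only where it is needed. The following assumption holds throughout.

\begin{ass}\label{ass}
The value $\tv$ is not a.s. constant, and $\E|\tv|^r<\infty$ for some $r>1$.
\end{ass}

\begin{defn}\label{def: price}
A \emph{pricing rule} is a function $p:\delta\Z\times[0,1]\to\R$ which is continuous in $t$, is strictly increasing in $y$ when $t<1$, and tends to the essential infimum and supremum of $\tv$ as $y\to-\infty$ and $y\to\infty$. The price is $P_t=p(Y_t,t)$.
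\end{defn}

\begin{defn}
A strategy $(X^B,X^S;\F^I)$, written $X$ for short, is \emph{admissible} if
\begin{enumerate}[i)]
\item $\F^I$ is the augmented filtration generated by $\tv$, $Z$, and a filtration $\mathcal H$ independent of $(\tv,Z)$;
\item $X^B/\delta$ and $X^S/\delta$ are $\F^I$-adapted counting processes which admit intensities;
\item $\E\int_0^1(1+|\tv|+|P_t|)\,d(X^B_t+X^S_t)<\infty$.
\end{enumerate}
\end{defn}

When $\tv$ takes finitely many values these are the definitions of \cite{LX}. A simultaneous purchase and sale by the insider has no effect and is disregarded. The insider may trade at the time of a noise order. She \emph{cancels} it if she trades in the opposite direction, and \emph{tops it up} if she trades in the same direction. Her expected profit, optimal value, and \emph{loss} are
\[
 J(p,X)=\E\int_0^1(\tv-P_t)\,dX_t,\qquad V(p)=\sup_{X\text{ admissible}}J(p,X),\qquad R(p,X)=V(p)-J(p,X).
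\]

\begin{defn}
A pricing rule and an admissible strategy form a \emph{rational pair} for $\tv$ if $P_t=\E[\tv\,|\,\F^Y_t]$ for all $t\in[0,1]$. The strategy is \emph{inconspicuous} if $Y$ has the law of $Z$. A \emph{Glosten Milgrom equilibrium} is a rational pair with zero loss. An \emph{asymptotic Glosten Milgrom equilibrium} is a family of rational pairs $(p^\delta,X^\delta)$ for values $\tv^\delta$ such that $\tv^\delta\to\tv$ in law and $R(p^\delta,X^\delta)\to0$ as $\delta\downarrow0$.
\end{defn}

Our loss is averaged over $\tv$, whereas \cite{LX} conditions on $\tv$. The insider can deviate on an atom $\{\tv=v\}$ alone, so her conditional loss there is at most $R/\PP(\tv=v)$. Our upper bounds therefore cover the conditional formulation.

\subsection{Equilibrium for a general distribution}
Let $F$ be the distribution function of $\tv$. Let $Q$ and $Q^\delta$ be the left continuous quantile functions of $\tv$ and $Z_1$. We write $B$ for a Brownian motion, $\varphi_t$ for the density of $B_t$, and $\Phi$ for the distribution function of $B_1$. The maximal covariances of $\tv$ with $Z_1$ and $B_1$ are
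\[
 M^\delta=\int_0^1Q(u)Q^\delta(u)\,du,\qquad M^0=\int_0^1Q(u)\Phi^{-1}(u)\,du.
\]
The second is the insider's expected profit in the Kyle-Back equilibrium. Since $Q^\delta\to\Phi^{-1}$ pointwise and $Q^\delta$ is bounded in every $L^q$, $q<\infty$, we have $M^\delta\to M^0$. Set
\[
 \cO=\{x:0<F(x)<1\},\qquad a_x=\Phi^{-1}(F(x)),\qquad \varphi^*_\tau(y)=\sup_{x\in\cO}\varphi_\tau(a_x-y),
\]
and define
\begin{equation}\label{eq: kappa}
\begin{gathered}
 S=\int_\cO\int_0^1\E\big[\varphi_{1-t}(a_x-B_t)\,\varphi^*_{1-t}(B_t)\big]\,dt\,dx,\\
 G=\int_\R F(x)(1-F(x))\,dx,\qquad \kappa=S-G.
\end{gathered}
\end{equation}
Note that $G=\frac12\E|\tv-\tv'|$ for an independent copy $\tv'$ of $\tv$.

\begin{thm}\label{thm: main}
Let Assumption \ref{ass} hold. For every $\delta\in(0,1]$ there is a rational pair $(p^\delta,X^\delta)$ for $\tv$ itself, with $X^\delta$ inconspicuous, such that
\begin{enumerate}[i)]
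\item $(1-\delta)M^\delta\le J(p^\delta,X^\delta)\le V(p^\delta)\le M^\delta$;
\item $R(p^\delta,X^\delta)=\kappa\delta+o(\delta)$ as $\delta\downarrow0$.
\end{enumerate}
In particular $J(p^\delta,X^\delta)\ge(1-\delta)V(p^\delta)$, the loss is at most $\delta M^\delta\le\delta\sqrt{\operatorname{Var}(\tv)}$, and an asymptotic Glosten Milgrom equilibrium exists with $\tv^\delta=\tv$.
\end{thm}

\begin{prop}\label{prop: kappa}
We have $0\le\kappa<\infty$, and $\kappa=0$ if and only if $\tv$ takes exactly two values. If $\tv$ has no atoms, then $S=\sqrt{2/\pi}\,M^0$, hence
\[
 \kappa=\sqrt{2/\pi}\,M^0-\tfrac12\E|\tv-\tv'|.
\]
\end{prop}

Let us describe the pair in Theorem \ref{thm: main}. With an independent uniform variable $\zeta_0$, the insider sets $\tu=F(\tv-)+\zeta_0(F(\tv)-F(\tv-))$. Then $\tu$ is uniform, $\tv=Q(\tu)$, and $\xi=Q^\delta(\tu)$ has the law of $Z_1$. The pricing rule is
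\begin{equation}\label{eq: p}
 f^\delta(y)=\E[\tv\,|\,\xi=y],\qquad p^\delta(y,t)=\E[f^\delta(y+Z_{1-t})].
\end{equation}
Thus $f^\delta(y)$ is the average of $Q$ over the \emph{cell} $(\PP(Z_1<y),\PP(Z_1\le y)]$. Let $I\subset\delta\Z$ be the level set of $f^\delta$ which contains $\xi$, and for $t<1$ put
\begin{equation}\label{eq: h}
 h_I(y,t)=\sum_{z\in I}\PP(y+Z_{1-t}=z),\qquad \rho^\pm_t=\frac{h_I(Y_{t-}\pm\delta,t)}{h_I(Y_{t-},t)}.
\end{equation}
The insider submits orders of sign $\pm$ at rate $\beta(\rho^\pm_t-1)^+$, and she cancels a noise order of sign $\pm$ with probability $(1-\rho^\pm_t)^+$. Once $I$ is drawn, this is a feedback strategy. The market learns $I$, which need not determine $\tv$. This is why the distribution of $\tv$ need not fit the lattice.

To describe the limit, set
\[
 \tv^0=Q(\Phi(B_1)),\qquad \alpha_t=\frac{\E[B_1-B_t\,|\,B_t,\tv^0]}{1-t},\qquad X^0=\int_0^\cdot\alpha_t\,dt.
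\]
This is the Kyle-Back strategy, with $B$ as total demand. It is the Brownian bridge strategy of \cite{Back} when there are no atoms, and the limit in \cite[Theorem 2.13]{LX} when there are finitely many values.

\begin{thm}\label{thm: conv}
For the strategies above, $(\tv,Y^\delta,X^\delta)$ converges in law to $(\tv^0,B,X^0)$ in $\R\times\mathbb D([0,1],\R^2)$ as $\delta\downarrow0$.
\end{thm}

\subsection{Optimality of the rate}
The next result allows every pricing rule of Definition \ref{def: price}, strategies which depend on the whole past, and perturbations of the distribution as in \cite{LX}.

\begin{thm}\label{thm: lower}
Along a sequence $\delta\downarrow0$, let $\tv^\delta\to\tv$ in law with $\sup_\delta\E|\tv^\delta|^r<\infty$, and let $(p^\delta,X^\delta)$ be any rational pair for $\tv^\delta$. Then
\[
 \liminf_{\delta\downarrow0}\delta^{-1}R(p^\delta,X^\delta)\ge\kappa
\]
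in each of the following cases:
\begin{enumerate}[a)]
\item every $X^\delta$ is inconspicuous;
\item $\tv$ has no atoms, and no $X^\delta$ tops up noise orders.
\end{enumerate}
Without either assumption, the limit inferior is at least $S/2-G$.
\end{thm}

The strategies of \cite{CX} and \cite{LX} are inconspicuous and never top up. The same is true of ours, so the constant is attained in both a) and b).

\begin{rem}
For $\tv=e^{sB_1}$ with $s>0$ we have $M^0=s\,\E[\tv]$ and $G\le\E[\tv]$. Hence $S/2>G$ when $s>\sqrt{2\pi}$. This inequality persists for the finitely valued variable $n\wedge(\lfloor n\tv\rfloor/n)$ with $n$ large, by Fatou's lemma in \eqref{eq: kappa}. For these distributions every family of rational pairs loses at least a positive multiple of $\delta$. In particular, no Glosten Milgrom equilibrium exists for small $\delta$. The nonexistence result \cite[Theorem 2.6]{LX}, in comparison, concerns one pricing rule and the optimizers of its HJB equation.
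\end{rem}

\begin{rem}
We do not determine the best constant outside cases a) and b). We make no claim about prices which depend on the path of $Y$.
\end{rem}

\section{The insider's optimal value}\label{sec: value}

Write $g_\tau(z)=\PP(Z_\tau=z)$. The properties of $g$ used below are in Lemma \ref{lem: noise}. For $u\in(0,1)$ and $a\in\R$, let
\[
 H_u(a)=(1-u)a+\E(Z_1-a)^+,\qquad m(u)=\int_u^1Q^\delta(s)\,ds,
\]
and put $m(0)=m(1)=0$. The function $H_u$ is convex, with right derivative $\PP(Z_1\le a)-u$. This gives the well-known formula (cf. \cite{RU})
\begin{equation}\label{eq: min}
 m(u)=H_u(Q^\delta(u))=\min_aH_u(a).
\end{equation}
If $\eta$ is centered and $\tv\eta$ is integrable, then $\tv=\int(\ind_{\{\tv>x\}}-\ind_{\{x<0\}})\,dx$ gives $\E[\tv\eta]=\int\E[\eta;\tv>x]\,dx$. Since $\{\tv>x\}=\{\tu>F(x)\}$, it follows that
\begin{equation}\label{eq: layers}
 M^\delta=\int_\cO m(F(x))\,dx,\qquad M^0=\int_\cO\varphi_1(a_x)\,dx.
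\end{equation}

Given a pricing rule $p$, the function $f=p(\cdot,1)$ is nondecreasing. Define
\[
 \Gamma(v,y)=\delta\sum_{z>y}(v-f(z))^++\delta\sum_{z<y}(f(z)-v)^+,\qquad z_x=\sup\{z:f(z)\le x\},
\]
where $z$ ranges over $\delta\Z$ and $z_x$ may be infinite. The function $\Gamma$ is the profit from trading at the last instant, starting at demand $y$. For the rule of \cite{LX} it is the terminal value in \cite[(4.2)]{LX}.

\begin{prop}\label{prop: V lower}
Every pricing rule satisfies $V(p)\ge\E[\Gamma(\tv,Z_1)]\ge M^\delta-\delta G$.
\end{prop}

\begin{proof}
Let $\Gamma_n$ be the part of $\Gamma$ with $|z-y|\le n\delta$. Since $f$ is monotone, its positive terms belong to consecutive sites next to $y$, all on one side. Consider the following strategy. The insider waits until $1-\epsilon$. If $|\tv|\vee|Z_{1-\epsilon}|\le n$, she then moves the demand through the sites of the positive terms of $\Gamma_n(\tv,Z_{1-\epsilon})$. She trades at the arrival times of an independent Poisson process with intensity $\epsilon^{-2}$, and stops if a noise order arrives.

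This strategy is admissible, and its profit is bounded uniformly in $\epsilon$. As $\epsilon\downarrow0$, with probability tending to one no noise order arrives after $1-\epsilon$ and all her orders are executed. By continuity of $p$ in $t$, her expected profit tends to $\E[\Gamma_n(\tv,Z_1);|\tv|\vee|Z_1|\le n]$. Letting $n\to\infty$ gives the first inequality.

Next, $(v-f(z))^+=\int\ind_{\{f(z)\le x<v\}}dx$ and $(f(z)-v)^+=\int\ind_{\{v\le x<f(z)\}}dx$. By independence of $\tv$ and $Z_1$,
\begin{equation}\label{eq: Gamma layers}
 \E[\Gamma(\tv,Z_1)]=\int_\R\Big((1-F(x))\,\E(z_x-Z_1)^++F(x)\,\E(Z_1-z_x-\delta)^+\Big)dx,
\end{equation}
with $0\cdot\infty=0$. Let $x\in\cO$ and $u=F(x)$. If $z_x$ is infinite, so is the integrand. Otherwise $a\mapsto\E(Z_1-a)^+$ is affine on $[z_x,z_x+\delta]$, so the integrand equals
\begin{equation}\label{eq: one layer}
 (1-u)z_x+\E(Z_1-z_x-u\delta)^+=H_u(z_x+u\delta)-\delta u(1-u).
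\end{equation}
The second inequality now follows from \eqref{eq: min} and \eqref{eq: layers}.
\end{proof}

We turn to \eqref{eq: p}. The function $f^\delta$ is nondecreasing, and its limits at $\mp\infty$ are the essential bounds of $\tv$. Moreover $\E|f^\delta(Z_1)|^r\le\E|\tv|^r$. By Lemma \ref{lem: noise} i), iii) and monotone convergence, $p^\delta$ is a pricing rule. Until the end of Section \ref{sec: conv}, $\Gamma$ and $z_x$ refer to $f=f^\delta$.

For $x\in\cO$, we have $Q\le x$ on the cells of the sites below $Q^\delta(F(x))$, and $Q>x$ on the cells of the sites above it. Therefore
\begin{equation}\label{eq: zx}
 z_x\le Q^\delta(F(x))\le z_x+\delta,\qquad |\PP(Z_1\le z_x)-F(x)|\le g_1(0)\le\delta.
\end{equation}
If $F(x)=0$ then $z_x=-\infty$, and if $F(x)=1$ then $z_x=\infty$.

\begin{prop}\label{prop: V}
We have $V(p^\delta)=\E[\Gamma(\tv,Z_1)]=M^\delta-\delta G+\delta\epsilon_\delta$, where
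\[
 0\le\epsilon_\delta\le\int_\R\min\{F(x)(1-F(x)),\delta\}\,dx.
\]
In particular $V(p^\delta)\le M^\delta$ and $\epsilon_\delta\to0$.
\end{prop}

\begin{proof}
The integrand in \eqref{eq: Gamma layers} vanishes outside $\cO$. Fix $x\in\cO$, and let $u=F(x)$ and $y=Q^\delta(u)$. By \eqref{eq: zx} the integrand is at most $(1-u)\E(y-Z_1)^++u\E(Z_1-y)^+=m(u)$. Also by \eqref{eq: zx}, the interval $[z_x,z_x+\delta]$ contains $y$, and the slope of $H_u$ on it is at most $\delta$ in absolute value. Together with \eqref{eq: one layer}, these two facts give
\[
 0\le H_u(z_x+u\delta)-m(u)\le\delta\min\{u(1-u),\delta\}.
\]
Integration in $x$ proves the formula for $\E[\Gamma(\tv,Z_1)]$.

It remains to show $V(p^\delta)\le\E[\Gamma(\tv,Z_1)]$. For $v=Q(u)$ with $u\in(0,1)$, monotonicity gives $\Gamma(v,y)\le|y-Q^\delta(u)|(|v|+|f(y)|)$. By Lemma \ref{lem: noise} iii),
\[
 U(y,t)=\sum_z\Gamma(\tv,y+z)g_{1-t}(z)\ge0
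\]
is a.s. finite and solves \eqref{eq: heat}. The difference
\[
 \Gamma(v,y+\delta)-\Gamma(v,y)=\delta(f(y)-v)^+-\delta(v-f(y+\delta))^+
\]
lies between $\delta(f(y)-v)$ and $\delta(f(y+\delta)-v)$. Averaging against $g_{1-t}$ yields
\begin{equation}\label{eq: no gain}
 U(y,t)-U(y-e,t)+e\,(\tv-p^\delta(y,t))\le0,\qquad e=\pm\delta.
\end{equation}
Take any admissible $X$. Split each jump of $Y$ into the noise order followed by the insider's order, and apply \eqref{eq: no gain} to the latter with $y=Y_t$. Using \eqref{eq: heat}, we obtain
\[
 \int_0^t(\tv-P_s)\,dX_s+U(Y_t,t)\le U(0,0)+L_t,
\]
where $L$ is the sum of the integrals of $U(Y_{s-}\pm\delta,s)-U(Y_{s-},s)$ against the two compensated Poisson processes. This inequality and admissibility bound the local martingale $L$ from below by an integrable variable. Hence $\E[L_1]\le0$ and $J(p^\delta,X)\le\E[U(0,0)]=\E[\Gamma(\tv,Z_1)]$.
\end{proof}

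\section{A point process bridge and its profit}\label{sec: bridge}

We first record the familiar fact that, under rational prices, the insider gains what the noise traders lose.

\begin{lem}\label{lem: profit}
Every rational pair satisfies $J(p,X)=\E\sum_{t\le1}\Delta P_t\Delta Z_t$.
\end{lem}

\begin{proof}
The c\`adl\`ag process $P$ is the $\F^Y$-optional projection of $\tv$, and $\E\int|\tv|\,|dY|<\infty$. Hence $\E\int|P|\,|dY|<\infty$ and $\E\int(\tv-P_t)\,dY_t=0$. Since $Z=Y-X$, this gives $J=\E\int(P_t-\tv)\,dZ_t$. The process $P_{t-}-\tv$ is $\F^I$-predictable and $\PP\otimes dt$-integrable, so $\E\int(P_{t-}-\tv)\,dZ_t=0$. Subtracting proves the claim.
\end{proof}

The strategy described after \eqref{eq: h} is realized by a variant of the construction in \cite[Section 4]{CX}. Let $\mathcal H$ be generated by independent uniform variables $\zeta_0,\zeta_1,\dots$, known at time $0$, and by two independent Poisson random measures $\mathcal N^\pm$ on $[0,1]\times\R_+$ with Lebesgue intensity. If the $i$th noise order arrives at $t$ with sign $\pm$, the insider cancels it when $\zeta_i>\rho^\pm_t$. At an atom $(t,z)$ of $\mathcal N^\pm$ with $z<\beta(\rho^\pm_t-1)$, she submits an order of sign $\pm$. This defines $X^\delta$ and $Y$ jump by jump on $[0,1)$, up to a possible explosion. Let $\mathcal G$ be the subfiltration of $\F^I$ in which $\zeta_i$, $i\ge1$, is revealed only at the $i$th noise order.

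\begin{lem}\label{lem: bridge}
Given $\tu$, the process $Y$ has the law of a copy of $Z$ conditioned to end in $I$. The strategy $X^\delta$ is admissible and inconspicuous, and $(p^\delta,X^\delta)$ is a rational pair for $\tv$.
\end{lem}

\begin{proof}
Given $\tu$, $Y$ is the minimal Markov chain with jump rates $\beta\rho^\pm$. By \eqref{eq: heat}, $\partial_t\log h_I=-\beta(\rho^++\rho^--2)$. The density of a path with $n$ jumps on $[0,t]$, $t<1$, is the product of the rates at its jumps and of $\exp(-\beta\int_0^t(\rho^+_s+\rho^-_s)ds)$. This product telescopes to
\[
 \beta^ne^{-2\beta t}\,h_I(Y_t,t)/h_I(0,0),
\]
which is the density of the conditioned process. Thus $Y$ has finitely many jumps on $[0,1)$, and $Y_1=Y_{1-}\in I$.

Each level set $I_0$ of $f^\delta$ satisfies $\PP(I=I_0)=\PP(Z_1\in I_0)$, so $Y$ has the law of $Z$. The set $I$ is a function of $Y_1$, and $Y$ is independent of $\tv$ given $I$. Hence $\E[\tv\,|\,\F^Y_1]=\E[\tv\,|\,I]=f^\delta(Y_1)$, and rationality follows from the Markov property.

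The insider's orders admit intensities, since they are obtained by thinning $\mathcal N^\pm$ and the noise orders. Their number is at most the number of jumps of $Y$ plus that of $Z$, so it has all moments. As $\tv$ and $\sup_t|P_t|$ are in $L^r$, H\"older's inequality gives admissibility.
\end{proof}

Let $Z^*_t$ equal $Z_t$ or $Z_t-\delta$ according to an independent fair coin. For $t<1$ set
\[
 s(y,t)=p^\delta(y+\delta,t)-p^\delta(y,t),\qquad T(y,t)=\frac12\sum_{I_0}|h_{I_0}(y+\delta,t)-h_{I_0}(y,t)|,
\]
where the sum runs over the level sets of $f^\delta$.

\begin{prop}\label{prop: J}
We have
\begin{equation}\label{eq: sT}
 s(y,t)=\int_\cO g_{1-t}(z_x-y)\,dx,\qquad T(y,t)=\max_{x\in\cO}g_{1-t}(z_x-y).
\end{equation}
Moreover $J(p^\delta,X^\delta)=M^\delta-\delta S^\delta$, where
\[
 S^\delta=\delta^{-2}\int_0^1\E[(sT)(Z^*_t,t)]\,dt\le M^\delta.
\]
\end{prop}

\begin{proof}
The formula for $s$ holds because $f^\delta(z+\delta)-f^\delta(z)$ is the Lebesgue measure of $\{x:z_x=z\}$. Each level set is $I_0=(z,z']\cap\delta\Z$, where $z<z'$ are consecutive elements of $\{z_x:x\in\cO\}\cup\{\pm\infty\}$. For this set,
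\[
 h_{I_0}(y+\delta,t)-h_{I_0}(y,t)=g_{1-t}(z-y)-g_{1-t}(z'-y).
\]
A unimodal sequence which vanishes at both ends has total variation twice its maximum. This proves the formula for $T$.

Uncanceled noise orders of sign $\pm$ have $\mathcal G$-intensity $\beta(1\wedge\rho^\pm)$. By Lemma \ref{lem: bridge}, $\PP(I=I_0,Y_t=y)=g_t(y)h_{I_0}(y,t)$. In addition, $\sum_{I_0}h_{I_0}(y,t)\wedge h_{I_0}(y+\delta,t)=1-T(y,t)$. Lemma \ref{lem: profit} and $2\delta\beta=\delta^{-1}$ then give
\[
 J(p^\delta,X^\delta)=\delta^{-1}\int_0^1\E[(s(1-T))(Z^*_t,t)]\,dt.
\]
By Lemma \ref{lem: noise} ii), for every $t<1$,
\begin{equation}\label{eq: mean spread}
 \delta^{-1}\E[s(Z^*_t,t)]=\delta\beta\,\E[f^\delta(Z_1+\delta)-f^\delta(Z_1-\delta)]=\E[Z_1f^\delta(Z_1)]=\E[\xi\tv]=M^\delta.
\end{equation}
This proves the formula for $J$. Finally $T\le g_{1-t}(0)$, so Lemma \ref{lem: noise} iv) yields $S^\delta\le M^\delta\delta^{-1}\int_0^1g_\tau(0)\,d\tau\le M^\delta$.
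\end{proof}

\section{Convergence}\label{sec: conv}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Statement i) follows from Lemma \ref{lem: bridge} and Propositions \ref{prop: V} and \ref{prop: J}. These also give
\[
 R(p^\delta,X^\delta)=\delta(S^\delta-G+\epsilon_\delta),
\]
so it suffices to prove $S^\delta\to S$. With $\tau=1-t$, \eqref{eq: sT} shows that $S^\delta$ is the integral over $\cO\times[0,1)$ of
\[
 \Sigma^\delta(x,t)=\E\Big[\delta^{-1}g_\tau(z_x-Z^*_t)\,\max_{x'\in\cO}\delta^{-1}g_\tau(z_{x'}-Z^*_t)\Big].
\]
By \eqref{eq: zx} and the central limit theorem, $\Phi(z_x)\to F(x)$ uniformly on $\cO$. The function $(u,y)\mapsto\varphi_\tau(\Phi^{-1}(u)-y)$, extended by zero at $u=0,1$, is continuous on $[0,1]\times\R$. Hence Lemma \ref{lem: noise} v) gives $\delta^{-1}g_\tau(z_x-y)-\varphi_\tau(a_x-y)\to0$, uniformly over $x\in\cO$ and bounded $y\in\delta\Z$. These functions are bounded by $\tau^{-1/2}$, and $Z^*_t\to B_t$ in law. Therefore $\Sigma^\delta$ converges pointwise to the integrand of $S$.

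Furthermore $\Sigma^\delta(x,t)\le\tau^{-1/2}b^\delta(x)$, where
\[
 b^\delta(x)=\delta^{-1}\E[g_\tau(z_x-Z^*_t)]=\frac{g_1(z_x)+g_1(z_x+\delta)}{2\delta}\longrightarrow\varphi_1(a_x).
\]
By \eqref{eq: mean spread} and \eqref{eq: layers}, $\int_\cO b^\delta dx=M^\delta\to M^0=\int_\cO\varphi_1(a_x)\,dx$. So the dominating functions converge in $L^1$, and $S^\delta\to S$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: kappa}]
It\^o's formula gives
\begin{equation}\label{eq: rep}
 \ind_{\{B_1>a\}}=1-\Phi(a)+\int_0^1\varphi_{1-t}(a-B_t)\,dB_t.
\end{equation}
Taking variances, $F(x)(1-F(x))=\int_0^1\E[\varphi_{1-t}(a_x-B_t)^2]\,dt$ for $x\in\cO$. Thus
\[
 \kappa=\int_\cO\int_0^1\E\big[\varphi_{1-t}(a_x-B_t)\big(\varphi^*_{1-t}(B_t)-\varphi_{1-t}(a_x-B_t)\big)\big]\,dt\,dx\ge0.
\]
If $\tv$ takes two values, $a_x$ is constant on $\cO$ and the integrand vanishes. Otherwise, for each $x\in\cO$ there is $a_{x'}\ne a_x$. The inner difference is positive whenever $B_t$ is closer to $a_{x'}$ than to $a_x$, so $\kappa>0$.

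Finally $\varphi^*_\tau\le(2\pi\tau)^{-1/2}$. Equality holds when $\tv$ has no atoms, because $a_x$ then ranges over $\R$. Since $\E[\varphi_{1-t}(a_x-B_t)]=\varphi_1(a_x)$, we get $S\le\sqrt{2/\pi}\,M^0$, with equality in that case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: conv}]
The $\mathcal G$-compensator of $X^\delta$ has density $\delta\beta(\rho^+-\rho^-)$. By Lemma \ref{lem: noise} ii) this equals, for almost all $t$,
\begin{equation}\label{eq: drift}
 \alpha^\delta_t=\frac{\sum_{z\in I}(z-Y_t)g_{1-t}(z-Y_t)}{(1-t)\,h_I(Y_t,t)}=\frac{\E[Y_1-Y_t\,|\,Y_t,I]}{1-t}.
\end{equation}
The expected number of insider orders is $4\beta\int_0^1\E[T(Z^*_t,t)]\,dt\le2/\delta$. So the martingale $X^\delta-\int_0^\cdot\alpha^\delta_tdt$ has variance at most $2\delta$, and it suffices to treat $\int_0^\cdot\alpha^\delta_tdt$.

Along any sequence $\delta\downarrow0$, realize the pairs $(Y^\delta,\tu^\delta)$ on one space so that $Y^\delta\to B$ uniformly a.s. Let $\Lambda^\delta$ be the union of the cells of the sites in $I^\delta$. It contains $\tu^\delta$ and the cell of $Y^\delta_1$, and this cell shrinks to $\Phi(B_1)$. Cells have length at most $\delta$. Two adjacent sites share a value of $f^\delta$ exactly when $Q$ is constant on the interior of the union of their cells. Almost surely, $Q$ is continuous at $\Phi(B_1)$ and one of two cases occurs.
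\begin{itemize}
\item The point $\Phi(B_1)$ is interior to a level set of $Q$. Then $\Lambda^\delta$ is eventually the union of the cells whose interiors lie in this set, so its endpoints converge to those of the set.
\item The point $\Phi(B_1)$ is not in the closure of any nondegenerate interval on which $Q$ is constant. Then $\Lambda^\delta$ shrinks to $\Phi(B_1)$, since a nondegenerate limit would be such an interval.
\end{itemize}
In both cases $Q(\tu^\delta)\to\tv^0$, and the endpoints of $I^\delta$ converge to those of $\{y:Q(\Phi(y))=\tv^0\}$. Hence $\alpha^\delta_t\to\alpha_t$ a.s. for $t<1$. This follows from \eqref{eq: drift} and the central limit theorem in the first case. In the second, the limit is $(B_1-B_t)/(1-t)$ directly. Since $\E[(\alpha^\delta_t)^2]\le(1-t)^{-1}$, the convergence also holds in $L^1(\PP\otimes dt)$, which completes the proof.
\end{proof}

\section{A lower bound for the loss}\label{sec: lower}

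By Proposition \ref{prop: V lower}, Theorem \ref{thm: lower} requires an upper bound on the profit of an arbitrary rational pair. We will write this profit as the covariance of the value with a martingale $W$, whose variance is reduced by the insider's trading.

Fix $\delta$ and a rational pair $(p,X)$ for $\tv$. A noise order of sign $\pm$ is canceled, left alone, or topped up. Denote the $\F^I$-intensities of these three events by $c^\pm$, $n^\pm$ and $q^\pm$, so that $c^\pm+n^\pm+q^\pm=\beta$. Let $\ell^\pm$ be the intensity of insider orders of sign $\pm$ which coincide with no noise order. A bar denotes conditional expectation under $\PP\otimes dt$ given the $\F^Y$-predictable $\sigma$-field. We drop the superscript $\pm$ in sums over the sign and in statements valid for both signs.

Let $N^j$ count the jumps of $Y$ of size $j\delta$. The $\F^Y$-intensities of $N^{\pm1}$ and $N^{\pm2}$ are $\bar n+\bar\ell$ and $\bar q$. Set $k=\bar n/(\bar n+\bar\ell)$, with $0/0=1$, and note that $(1-k)\bar n=k\bar\ell$. Define
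\begin{equation}\label{eq: W}
 W=\delta\sum_\pm\pm\int_0^\cdot\big(k\,dN^{\pm1}+dN^{\pm2}-(\bar n+\bar q)\,dt\big),\qquad w=\delta\sum_\pm(\bar c+k\bar\ell).
\end{equation}
Then $W$ is an $\F^Y$-martingale with $|\Delta W|\le\delta$ and
\begin{equation}\label{eq: bracket}
 d\langle W\rangle_t=\delta^2\sum_\pm(k\bar n+\bar q)\,dt=(1-\delta w_t)\,dt.
\end{equation}
In particular $0\le\delta w\le1$. For a $C^1$ function $\Psi$ with $\Psi_y$ bounded, the drift of $\Psi(W_t,t)$ is
\begin{equation}\label{eq: gen}
 \Psi_t+\sum_\pm\big((\bar n+\bar\ell)\,\mathcal R(\pm k\delta)+\bar q\,\mathcal R(\pm\delta)\big),
\end{equation}
where $\mathcal R(z)=\Psi(W_t+z,t)-\Psi(W_t,t)-z\Psi_y(W_t,t)$.

\begin{lem}\label{lem: D}
The function $D(x)=m(F(x))-\E[W_1;\tv>x]$ is nonnegative, and
\[
 M^\delta-J(p,X)=\int_\R D(x)\,dx.
\]
\end{lem}

\begin{proof}
Let $\psi$ be convex, Lipschitz and $C^1$, and put $\Psi(y,t)=\E[\psi(y+Z_{1-t})]$ for $y\in\R$. Then $\Psi_t=-\beta\sum_\pm\mathcal R(\pm\delta)$, and convexity gives $0\le\mathcal R(\pm k\delta)\le k\mathcal R(\pm\delta)$. As $\bar n+\bar q\le\beta$, the drift \eqref{eq: gen} is nonpositive. Hence $\E[\psi(W_1)]\le\E[\psi(Z_1)]$, which extends to all convex $\psi$ by approximation. In particular $W_1$ has all moments. For every $a$,
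\begin{equation}\label{eq: dual}
 \E[W_1;\tv>x]\le(1-F(x))a+\E(W_1-a)^+.
\end{equation}
Replacing $W_1$ by $Z_1$ on the right and minimizing over $a$ gives $D\ge0$ on $\cO$. Outside $\cO$, $D=0$.

At a jump of $N^j$ the price moves in the direction of $j$ by the $\F^Y$-predictable amount $s^j_t=|p(Y_{t-}+j\delta,t)-p(Y_{t-},t)|$. Therefore Lemma \ref{lem: profit} gives
\[
 J=\delta\sum_\pm\E\int_0^1(s^{\pm1}\bar n+s^{\pm2}\bar q)\,dt=\E\sum_{t\le1}\Delta P_t\Delta W_t=\E[P_1W_1]=\E[\tv W_1].
\]
The third equality holds because $P$ is an $L^r$ martingale and $W$ is a finite variation martingale with all moments. The claim follows from \eqref{eq: layers} and the identity before it.
\end{proof}

In what follows $K$ denotes a universal constant which may change from line to line.

\begin{lem}\label{lem: cost}
For every $x\in\cO$,
\[
 D(x)\ge\frac\delta2(1-\delta^{1/6})\,\E\int_0^1\varphi_{1-t+\delta^{4/3}}(a_x-W_t)\,w_t\,dt-K\delta^{4/3}.
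\]
\end{lem}

\begin{proof}
Write $a=a_x$. It minimizes $b\mapsto(1-F(x))b+\E(B_1-b)^+$. So \eqref{eq: min}, \eqref{eq: dual} and Lemma \ref{lem: noise} vi) give
\[
 D(x)\ge\E(B_1-a)^+-\E(W_1-a)^+-K\delta^2.
\]
Let $\sigma=1-t+\delta^{4/3}$ and $\Psi(y,t)=\E(y+B_\sigma-a)^+$. Then $\Psi(y,1)\ge(y-a)^+$ and $\Psi(0,0)\le\E(B_1-a)^++\delta^{4/3}$. Hence
\begin{equation}\label{eq: D Psi}
 D(x)\ge\Psi(0,0)-\E[\Psi(W_1,1)]-K\delta^{4/3}.
\end{equation}
We have $\Psi_{yy}=-2\Psi_t=\varphi_\sigma(a-y)$ and $|\Psi_{yyyy}|\le\sigma^{-3/2}$. Expand \eqref{eq: gen} by Taylor's formula. The second order term is $\frac12(1-\delta w)\Psi_{yy}$ by \eqref{eq: bracket}. The third order term is $\frac16\Psi_{yyy}\,\delta^3\sum_\pm\pm(k^2\bar n+\bar q)$, and
\[
 0\le\beta-(k^2\bar n+\bar q)=\bar c+(1-k^2)\bar n\le2(\bar c+k\bar\ell).
\]
The two terms $\beta$ cancel in the signed sum. Thus the drift is at most
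\[
 -\tfrac12\delta w\,\Psi_{yy}+\tfrac13\delta^2w\,|\Psi_{yyy}|+\delta^2\sigma^{-3/2}.
\]
Put $z=|y-a|/\sqrt\sigma$, so that $|\Psi_{yyy}|=\sigma^{-1/2}z\Psi_{yy}=\sigma^{-1}z\varphi_1(z)$. If $z\le\delta^{-1/6}$, then $\delta|\Psi_{yyy}|\le\delta^{1/6}\Psi_{yy}$. If $z>\delta^{-1/6}$, then $\delta w\le1$ gives
\[
 \delta^2w|\Psi_{yyy}|\le\delta^{-1/2}\exp(-\delta^{-1/3}/2)\le K\delta^2.
\]
In both cases the drift is at most $-\frac\delta2(1-\delta^{1/6})w\Psi_{yy}+K\delta^2\sigma^{-3/2}$. Since $\int_0^1\delta^2\sigma^{-3/2}dt\le2\delta^{4/3}$, the result follows from \eqref{eq: D Psi}.
\end{proof}

The next lemma bounds $w$ from below by the speed at which information is revealed.

\begin{lem}\label{lem: info}
Let $\gamma$ be the indicator of an event in $\sigma(\tv)$, and let $\pi=\bar\gamma$. For every bounded nonnegative $\F^Y$-predictable process $A$,
\[
 \E\Big[\gamma\int_0^1A_t\,dW_t\Big]\le\E\int_0^1A_t\theta_tw_t\,dt.
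\]
Here one can take $\theta=1$ in general, $\theta=\pi\vee(1-\pi)$ if $X$ does not top up, and $\theta=1/2$ if $X$ is inconspicuous.
\end{lem}

\begin{proof}
Put $\lambda=k(n+\ell)+q$. The $\F^I$-drift of $W$ is $\delta\sum_\pm\pm(\lambda-\bar\lambda)$, and $\gamma$ is $\F^I_0$-measurable. So the left side equals
\[
 \delta\sum_\pm\pm\,\E\int_0^1A\gamma(\lambda-\bar\lambda)\,dt=\delta\sum_\pm\pm\,\E\int_0^1A(\gamma-\pi)\lambda\,dt.
\]
Suppose $\lambda=\lambda_0+\lambda_1-\lambda_2$, where $\lambda_0$ is bounded and $\F^Y$-predictable and $\lambda_1,\lambda_2\ge0$. Since $-\pi\le\gamma-\pi\le1-\pi$,
\begin{equation}\label{eq: cov}
 \big|\overline{(\gamma-\pi)\lambda}\big|\le\max\{(1-\pi)\bar\lambda_1+\pi\bar\lambda_2,\ \pi\bar\lambda_1+(1-\pi)\bar\lambda_2\}.
\end{equation}
It suffices to bound the right side by $\theta(\bar c+k\bar\ell)$.

In general take $(\lambda_0,\lambda_1,\lambda_2)=(\beta,\,k\ell,\,c+(1-k)n)$, for which $\bar\lambda_1\le\bar\lambda_2=\bar c+k\bar\ell$. If $q=0$, take $(k\beta,k\ell,kc)$, for which $\bar\lambda_1+\bar\lambda_2\le\bar c+k\bar\ell$. If $X$ is inconspicuous, then $q=0$ and $\bar n+\bar\ell=\beta$. Hence $\bar\ell=\bar c$, and the second choice has $\bar\lambda_1=\bar\lambda_2$. In each case \eqref{eq: cov} gives the stated $\theta$.
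\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: lower}]
Apply the preceding results to $(\tv^\delta,p^\delta,X^\delta)$, and mark the resulting objects by $\delta$. The symbols $F$, $\cO$, $a_x$, $S$ and $G$ refer to the limit $\tv$. The moment bound gives $G^\delta\to G$. By Proposition \ref{prop: V lower} and Lemma \ref{lem: D},
\[
 \delta^{-1}R(p^\delta,X^\delta)\ge\delta^{-1}\int_\R D^\delta(x)\,dx-G^\delta.
\]
We must show that the limit inferior of $\delta^{-1}\int D^\delta dx$ is at least $S$ in cases a) and b), and at least $S/2$ in general. We may assume that it is finite, and pass to a subsequence along which it is a limit.

\vspace{2mm}
\noindent\underline{Step 1:} We identify the limit of $(\tv^\delta,W^\delta)$. Choose a nondegenerate compact interval in the interior of $\cO$. On it, $a^\delta_x$ is bounded uniformly for small $\delta$. Integrating Lemma \ref{lem: cost} over this interval shows that $\E\int_0^{t_0}\ind_{\{|W^\delta_t|\le y_0\}}w^\delta_t\,dt$ stays bounded for every $t_0<1$ and $y_0>0$. Since $\delta w^\delta\le1$ and $\E[(W^\delta_t)^2]\le1$, it follows that
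\begin{equation}\label{eq: small}
 \E\int_0^1\delta w^\delta_t\,dt\longrightarrow0.
\end{equation}
The martingales $W^\delta$ thus have vanishing jumps, and $\langle W^\delta\rangle_t\to t$ in probability. They converge in law to Brownian motion by \cite[Chapter 7, Theorem 1.4]{EK}. Along a further subsequence, $(\tv^\delta,W^\delta)$ converges in law to a pair which we denote by $(\tv,B)$.

At a continuity point $x\in\cO$ of $F$,
\[
 D^\delta(x)\longrightarrow\varphi_1(a_x)-\E[B_1;\tv>x]=\E\big[(B_1-a_x)(\ind_{\{B_1>a_x\}}-\ind_{\{\tv>x\}})\big].
\]
As $\int D^\delta dx\to0$, Fatou's lemma shows that this limit vanishes on a set $\cO_0$ of continuity points which has full measure in $\cO$. The last integrand is nonnegative, so
\begin{equation}\label{eq: sorted}
 \{\tv>x\}=\{B_1>a_x\}\quad\text{a.s., for }x\in\cO_0.
\end{equation}
By right continuity of $F$, the set $\mathcal A=\{a_x:x\in\cO_0\}$ is dense in $\{a_x:x\in\cO\}$.

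\vspace{2mm}
\noindent\underline{Step 2:} Fix $x'\in\cO_0$. Let $b=a_{x'}$, $\gamma^\delta=\ind_{\{\tv^\delta>x'\}}$ and $\pi^\delta=\bar\gamma^\delta$. We claim that
\begin{equation}\label{eq: belief}
 \pi^\delta_t-\Phi\big((W^\delta_t-b)/\sqrt{1-t}\big)\longrightarrow0\quad\text{in }L^1(\PP\otimes dt).
\end{equation}
Take $\psi$ smooth and bounded with bounded derivatives, and set $\Psi(y,t)=\E[\psi(y+B_{1-t})]$. By \eqref{eq: bracket} and \eqref{eq: gen}, the drift of $\Psi(W^\delta_t,t)$ is bounded in absolute value by a multiple of $\delta w^\delta+\delta$. Then \eqref{eq: small} gives
\[
 \E[\psi(W^\delta_1)\,|\,\F^{Y^\delta}_t]-\Psi(W^\delta_t,t)\longrightarrow0\quad\text{in }L^1,\text{ uniformly in }t.
\]
Together with Step 1, this bounds the limit superior of the norm in \eqref{eq: belief} by $2\E|\ind_{\{B_1>b\}}-\psi(B_1)|$, which can be made arbitrarily small.

\vspace{2mm}
\noindent\underline{Step 3:} Let $\theta^\delta$ be the process of Lemma \ref{lem: info} for $\gamma^\delta$. Define $\theta_b(y,t)$ to be $1/2$ in case a), $\Phi(|y-b|/\sqrt{1-t})$ in case b), and $1$ in the general case. Both take values in $[1/2,1]$, and $\theta^\delta_t-\theta_b(W^\delta_t,t)\to0$ in measure by \eqref{eq: belief}.

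Let $\chi\ge0$ be continuous with compact support in $\R\times[0,1)$. Apply Lemma \ref{lem: info} with $A_t=\chi(W^\delta_{t-},t)/\theta^\delta_t$. By It\^o's isometry and $d\langle W^\delta\rangle\le dt$,
\[
 \E\int_0^1\chi(W^\delta_t,t)w^\delta_t\,dt\ge\E\Big[\gamma^\delta\int_0^1\frac\chi{\theta_b}(W^\delta_{t-},t)\,dW^\delta_t\Big]+o(1).
\]
The function $\chi/\theta_b$ is bounded and uniformly continuous. By the same isometry, Riemann sums approximate the stochastic integral in $L^2$, uniformly in $\delta$. We can therefore pass to the limit using Step 1. With \eqref{eq: sorted} and \eqref{eq: rep}, we obtain
\begin{equation}\label{eq: lsc}
 \liminf_{\delta\downarrow0}\E\int_0^1\chi(W^\delta_t,t)w^\delta_t\,dt\ge\E\int_0^1(\chi\,\omega_b)(B_t,t)\,dt,\qquad \omega_b(y,t)=\frac{\varphi_{1-t}(b-y)}{\theta_b(y,t)}.
\end{equation}

Given $b_1,\dots,b_j\in\mathcal A$ and $\epsilon\in(0,1)$, split $\chi$ by a continuous partition of unity subordinate to the open sets $\{\omega_{b_i}>(1-\epsilon)\max_l\omega_{b_l}\}$. Apply \eqref{eq: lsc} with $b_i$ to the $i$th piece, and add. Then let $\epsilon\downarrow0$, and let the $b_i$ exhaust a countable dense subset of $\mathcal A$. This shows that \eqref{eq: lsc} holds with $\omega_b$ replaced by $\omega=\sup_{b\in\mathcal A}\omega_b$.

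\vspace{2mm}
\noindent\underline{Step 4:} Fix $x\in\cO_0$, and let $\chi$ as above satisfy $\chi(y,t)\le(1-\epsilon)\varphi_{1-t}(a_x-y)$. Since $a^\delta_x\to a_x$, we have $\chi(y,t)\le\varphi_{1-t+\delta^{4/3}}(a^\delta_x-y)$ for small $\delta$. Combine Lemma \ref{lem: cost} with Step 3, and take the supremum over $\chi$ and $\epsilon$. This gives
\[
 \liminf_{\delta\downarrow0}\delta^{-1}D^\delta(x)\ge\frac12\E\int_0^1\varphi_{1-t}(a_x-B_t)\,\omega(B_t,t)\,dt.
\]
In the general case $\omega=\varphi^*_{1-t}$, and in case a) $\omega=2\varphi^*_{1-t}$. In case b), $\mathcal A$ is dense in $\R$, and letting $b\to y$ gives $\omega(y,t)\ge2\varphi_{1-t}(0)=2\varphi^*_{1-t}(y)$. Integration over $x$ and Fatou's lemma finish the proof.
\end{proof}

\appendix
\section{The noise distribution}

\begin{lem}\label{lem: noise}
Let $\delta,\tau\in(0,1]$.
\begin{enumerate}[i)]
\item The function $g_\tau$ is positive and even on $\delta\Z$, and nonincreasing in $|z|$. Each moment of $Z_1$ is bounded uniformly in $\delta$.
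\item $zg_\tau(z)=\delta\beta\tau\,(g_\tau(z-\delta)-g_\tau(z+\delta))$.
\item If $\E|\psi(Z_1)|^q<\infty$ for some $q>1$, then $u(y,t)=\E[\psi(y+Z_{1-t})]$ is finite on $\delta\Z\times[0,1]$, is $C^1$ in $t$, and satisfies
\begin{equation}\label{eq: heat}
 u_t(y,t)+\beta\,(u(y+\delta,t)-2u(y,t)+u(y-\delta,t))=0.
\end{equation}
\item $\int_0^\tau g_s(0)\,ds\le\delta\sqrt\tau$ and $g_\tau(0)\le\delta/\sqrt\tau$.
\item For fixed $\tau$, $\sup_{z\in\delta\Z}|\delta^{-1}g_\tau(z)-\varphi_\tau(z)|\to0$ as $\delta\downarrow0$.
\item $\sup_{a\in\R}|\E(Z_1-a)^+-\E(B_1-a)^+|\le K\delta^2$ for a universal constant $K$.
\end{enumerate}
\end{lem}

\begin{proof}
i) The sequence $g_\tau$ is even and positive. It is log-concave, as a convolution of log-concave sequences. Also $\E[e^{\pm Z_1}]=\exp((\cosh\delta-1)/\delta^2)\le e$.

ii) A Poisson variable $N$ with mean $\beta\tau$ satisfies $\E[N\psi(N)]=\beta\tau\E[\psi(N+1)]$. Apply this to $Z^B_\tau/\delta$ and to $Z^S_\tau/\delta$.

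iii) By i) and ii), $g_1(z\pm\delta)\le(1+2\delta|z|)g_1(z)$. Hence $g_1(z-y)/g_1(z)$ grows at most polynomially in $z$, and H\"older's inequality gives $\E|\psi(y+Z_1)|<\infty$. Since $g_\tau\le e^{2\beta}g_1$, we may sum the Kolmogorov equation for $g$ against $\psi(y+\cdot)$.

iv) The generator of $Z$ maps $|z|$ to $\delta^{-1}\ind_{\{z=0\}}$. Thus $\int_0^\tau g_s(0)\,ds=\delta\,\E|Z_\tau|\le\delta\sqrt\tau$. The second bound follows because $g_s(0)=\max_zg_s(z)$ is nonincreasing in $s$.

v) The characteristic function of $Z_\tau$ is $e^{-\tau\nu(\lambda)}$, where $\nu(\lambda)=(1-\cos\delta\lambda)/\delta^2$. For $|\lambda|\le\pi/\delta$,
\begin{equation}\label{eq: symbol}
 \nu(\lambda)\ge2\lambda^2/\pi^2,\qquad 0\le\lambda^2/2-\nu(\lambda)\le\delta^2\lambda^4/24.
\end{equation}
Now apply dominated convergence in $\delta^{-1}g_\tau(z)=\frac1{2\pi}\int_{-\pi/\delta}^{\pi/\delta}e^{-i\lambda z-\tau\nu(\lambda)}d\lambda$.

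vi) Both variables are centered, and $|y|=\frac1\pi\int_\R(1-\cos\lambda y)\lambda^{-2}d\lambda$. So the supremum is at most
\[
 \frac1{2\pi}\int_\R|e^{-\nu(\lambda)}-e^{-\lambda^2/2}|\,\lambda^{-2}\,d\lambda.
\]
By \eqref{eq: symbol}, the region $|\lambda|\le\pi/\delta$ contributes at most $K\delta^2$. The function $\nu$ has period $2\pi/\delta$, and \eqref{eq: symbol} bounds the integral of $e^{-\nu}$ over one period by $K$. Hence the period centered at $2\pi j/\delta$, $j\ne0$, contributes at most $K\delta^2/j^2$. Summing over $j$ proves the claim.
\end{proof}

\end{document}
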